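\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Real}{\mathbb R}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{The Efficiency of Equilibria Reached from a Cold Start\\ in Decentralized Shortest Path Interdiction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how efficient the equilibria of a \emph{decentralized shortest path interdiction} (DSPI) game are when the agents reach them by moving in turn from the uninterdicted network. Our main setting is continuous interdiction of a directed network by $F\ge2$ agents with a common adversary and identical costs, where the worst-case price of anarchy is $F$. We first show that the equilibria reached by the Gauss-Seidel (best response) algorithm have a worst-case efficiency loss of exactly $1/(1-\prod_f(1-\beta_f))$, where $\beta_f$ is agent $f$'s share of the total budget. This is less than $e/(e-1)$, and the lower bound does not depend on tie-breaking. Among acyclic networks whose arcs all lie on source-target paths, the algorithm is always optimal precisely on the series-parallel ones. We then show that regularization, which is used to secure convergence, can destroy the guarantee: for every fixed positive weight on a Euclidean proximal term in the interdiction variables, the algorithm can stop at an equilibrium whose loss is arbitrarily close to $F$. Finally, with two adversaries and unfavorable tie-breaking, even the unregularized algorithm can lose a factor of $F/3$.
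\end{abstract}

\section{Introduction}

In shortest path interdiction, an agent spends a budget on lengthening arcs so as to delay an adversary who travels from a source to a target \cite{FH,IW}. Sreekumaran, Hota, Liu, Uhan and Sundaram \cite{S15,S21} introduced \emph{decentralized shortest path interdiction (DSPI) games}, in which $F$ such agents act on one network without coordination. For continuous interdiction, they proved that equilibria exist and that the worst-case price of anarchy grows at least linearly in $F$. They also proposed two decentralized algorithms: a Gauss-Seidel algorithm, in which the agents take turns playing best responses, and a regularized version following Facchinei et al.~\cite{FPS}. When all agents face the same adversary, the regularized version has the advantage that its cluster points are known to be equilibria \cite[Proposition 7]{S15}.

One motivation given in \cite{S15} for these algorithms is that some equilibria of a game may never arise in play. Interdiction has a natural initial state, namely the network before anyone has invested in it. We call this a \emph{cold start}. In this paper, we ask how inefficient an equilibrium reached from a cold start can be, and whether it matters which of the two algorithms is used. To our knowledge, this question has not been studied for DSPI games.

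Similar questions have been studied for other games. Chekuri et al.~\cite{CCLNO} and Charikar et al.~\cite{CKMNS} showed that in multicast cost sharing, the equilibria reached from an empty network are far better than the worst equilibria. Short best-response walks are analyzed in \cite{MV,CMS}. The closest work on networks of our kind is that of Luo, Jin and Ye \cite{LJY}. They bound the cost of greedily shortening a project one day at a time, and they show on the Wheatstone network that this is not optimal. Our upper bound uses the same kind of averaging, which goes back to the analysis of greedy algorithms in \cite{NWF}. It is also well known that block coordinate methods can stall on nondifferentiable objectives (see \cite{Tseng}).

The main difficulty lies in the lower bounds. A greedy algorithm never revises a decision, whereas an interdictor may move its entire budget in every round. A bad example must therefore keep each early investment optimal for its owner after all the later ones have been made. It must do so in a network, where any two paths that meet create further paths for the adversary.

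Our contributions, all for continuous interdiction, are as follows. First, for a common adversary and identical costs, we determine the worst-case loss of the Gauss-Seidel algorithm from a cold start for every division of the budget (Theorem~\ref{thm:gs}). For equal budgets it is $1/(1-(1-1/F)^F)<1.582$, while the worst-case price of anarchy is exactly $F$. If the agents' costs may differ by a factor $\kappa$, the exact bound over all $F$ is $1/(1-e^{-1/\kappa})$. Second, for a common adversary and identical costs, we characterize the acyclic networks on which nothing is lost (Theorem~\ref{thm:sp}). Third, in the same setting, we show that the regularized algorithm with any fixed parameter can do as badly as the worst-case price of anarchy allows (Theorem~\ref{thm:reg}). A single unregularized round at the beginning restores the guarantee. Lastly, we show that a second adversary can make the loss linear in $F$ again if ties are broken unfavorably.

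Section 2 defines the games and the algorithms. Section 3 gives optimality conditions and the price of anarchy. Section 4 contains the main results, and Section 5 concludes. The construction for the regularized algorithm is in Appendix~\ref{app}.

\section{Decentralized Interdiction from a Cold Start}

\subsection{Formulation}

We use the continuous model of \cite{S15}. The directed network $G=(V,A)$ has initial arc lengths $d^0\ge0$. Each agent $f\in\{1,\dots,F\}$ has a budget $b^f>0$, a vector $c^f$ of positive interdiction costs, a source $s^f$, and a target $t^f\neq s^f$ that is reachable from $s^f$. Given the strategies $x^{-f}$ of the others, agent $f$ solves
\begin{equation}\label{eq:br}
\begin{aligned}
\underset{x^f\in\Real^A_+}{\text{maximize}}\quad & \theta^f(x^f,x^{-f})\\
\text{subject to}\quad & c^f\cdot x^f\le b^f,
\end{aligned}
\end{equation}
where $\theta^f$ is the distance from $s^f$ to $t^f$ in the \emph{aftermath network}, whose arc lengths are $d^0+\sum_g x^g$. An \emph{equilibrium} is a profile in which every agent's strategy solves \eqref{eq:br}.

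Let $B=\sum_f b^f$, and let $\beta_f=b^f/B$ be agent $f$'s \emph{share}. The central planner maximizes $\sum_f\theta^f(x)$ over $x\ge0$ subject to the pooled constraint $\sum_f c^f\cdot x^f\le B$. The \emph{loss} of a profile $x$ is the planner's optimal value divided by $\sum_f\theta^f(x)$. The \emph{price of anarchy} of an instance is the largest loss of an equilibrium.

The \emph{cost spread} is $\max_{a,f,g}c^f_a/c^g_a$. If it equals 1, the costs are \emph{identical} and we denote them by $c$. The agents have a \emph{common adversary} if they all have the same source-target pair $(s,t)$. In that case, for a \emph{plan} $z\in\Real^A_+$, we write $D(z)$ for the $s$-$t$ distance under the lengths $d^0+z$. The function $D$ is nonnegative, nondecreasing and concave. Every agent's payoff is $D(\sum_g x^g)$, and the loss is $D^*/D(\sum_g x^g)$, where $D^*$ is the distance achieved by the planner.

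We allow parallel arcs and zero initial lengths, but the worst-case bounds do not depend on this. In our examples, a parallel arc can be subdivided by adding an arc of length zero and sufficiently large cost, without changing any move. The examples are also acyclic, so we can add a small multiple of $\pi_v-\pi_u$ to the length of each arc $(u,v)$, where $\pi$ is a topological numbering. This makes all lengths positive and adds the same small amount to all $s^f$-$t^f$ paths.

\subsection{Decentralized Algorithms}

Both algorithms of \cite{S15} proceed in \emph{rounds}, in each of which agents $1,\dots,F$ move in turn. In \emph{Algorithm 1}, the moving agent switches to a solution of \eqref{eq:br} if this strictly increases its payoff, and otherwise keeps its strategy. In \emph{Algorithm 2}, which has a parameter $\tau>0$, the agent replaces its current strategy $\bar x^f$ by its \emph{regularized response}, the unique solution of
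\begin{equation}\label{eq:reg}
\begin{aligned}
\underset{x^f\in\Real^A_+}{\text{maximize}}\quad & \theta^f(x^f,x^{-f})-\tau\norm{x^f-\bar x^f}_2^2\\
\text{subject to}\quad & c^f\cdot x^f\le b^f.
\end{aligned}
\end{equation}
Here too, any change of strategy strictly increases the mover's payoff. We regularize the path formulation, to which \cite[Proposition 7]{S15} refers. We do not treat the variant that also penalizes changes in dual node potentials.

A \emph{cold run} of either algorithm starts from $x=0$. It \emph{terminates} at a profile if a full round leaves that profile unchanged. Algorithm 1 may have several cold runs when best responses are not unique.

\section{Game Structure and Analysis}

\subsection{Certifying Responses}

We verify all moves with the following form of weak duality. A \emph{shortest path flow} for agent $f$ at a profile $x$ assigns positive weights to a nonempty set of shortest $s^f$-$t^f$ paths of the aftermath network. Its \emph{value} is the total weight, and $\lambda_a$ denotes the total weight of its paths through arc $a$.

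\begin{lemma}\label{lem:cert}
Suppose that $c^f\cdot x^f=b^f$, and let $\lambda$ be a shortest path flow for agent $f$ at $x$.
\begin{enumerate}
\item[(a)] If $\lambda_a\le c^f_a$ for all $a$, with equality whenever $x^f_a>0$, then $x^f$ is a best response. Moreover, every best response vanishes on the arcs with $\lambda_a<c^f_a$, and leaves every path of $\lambda$ a shortest path of length $\theta^f(x)$.
\item[(b)] If $\lambda$ has value 1 and, for some $\nu\ge0$,
\begin{equation}\label{eq:prox}
x^f_a=\max\Big\{0,\ \bar x^f_a+\frac{\lambda_a-\nu c^f_a}{2\tau}\Big\}\qquad\forall a\in A,
\end{equation}
then $x^f$ is the regularized response from $\bar x^f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the value of $\lambda$, and let $\xi$ be a feasible strategy for $f$. Summing the lengths of the paths of $\lambda$ at $(\xi,x^{-f})$ with their weights gives
\begin{equation}\label{eq:weak}
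\mu\,\theta^f(\xi,x^{-f})\le\mu\,\theta^f(x)+\lambda\cdot(\xi-x^f).
\end{equation}
In case (a), $\lambda\cdot\xi\le c^f\cdot\xi\le b^f=\lambda\cdot x^f$, so $x^f$ is a best response. If $\xi$ is also a best response, then all these inequalities are tight, which gives the remaining assertions.

In case (b), \eqref{eq:weak} and $c^f\cdot(\xi-x^f)\le0$ show that the objective of \eqref{eq:reg} at $\xi$ is at most
\[
\theta^f(x)+(\lambda-\nu c^f)\cdot(\xi-x^f)-\tau\norm{\xi-\bar x^f}_2^2 .
\]
By \eqref{eq:prox}, this bound is maximized over $\xi\ge0$ at $\xi=x^f$, where it holds with equality.
\end{proof}

We call a flow as in part (a) a \emph{certificate} for agent $f$.

\subsection{Efficiency of Arbitrary Equilibria}

The lower bound on the price of anarchy in \cite{S15} is $(F+1)/(2+\epsilon)$, for a cost parameter $\epsilon$, and uses $F$ different targets. The following simple benchmark shows that a single adversary already produces the worst case for equal budgets and identical costs.

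\begin{proposition}\label{prop:poa}
Let the costs be identical. If the budgets are equal, the price of anarchy is at most $F$. If the adversary is common, it is at most $1/\max_f\beta_f\le F$, and the bound $1/\max_f\beta_f$ is attained for every choice of budgets.
\end{proposition}

\begin{proof}
Let $z^*$ be the total interdiction in an optimal centralized solution. Agent $f$ can afford $\beta_fz^*$, which makes the arc lengths at least $\beta_f(d^0+z^*)$. In any equilibrium it therefore receives at least $\beta_f$ times its payoff under $z^*$. Both upper bounds follow.

For tightness, take an arc $(s,v)$ of cost $\max_f b^f$, followed by $F$ parallel arcs $(v,t)$ of costs $b^1,\dots,b^F$. All initial lengths are zero. Let agent $f$ add 1 to the $f$th parallel arc. Weight $b^f$ on the path through that arc is a certificate, so this is an equilibrium with payoff 1. The planner obtains $B/\max_f b^f$ by spending everything on $(s,v)$.
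\end{proof}

\section{Efficiency of Computed Equilibria}

\subsection{The Gauss-Seidel Algorithm}

The agents in the last example would never reach that equilibrium from a cold start, since the first agent gains nothing by lengthening one of several parallel arcs. The standard greedy argument makes this observation quantitative.

\begin{proposition}\label{prop:upper}
Suppose that the adversary is common and the cost spread is at most $\kappa$. In every cold run of Algorithm 1, the payoff from the end of the first round onward is at least $\big(1-\prod_f(1-\beta_f/\kappa)\big)D^*$.
\end{proposition}

\begin{proof}
Let $x^*$ be an optimal centralized solution, and let $z^*=\sum_g x^{*g}$. Then $c^f\cdot z^*\le\kappa\sum_g c^g\cdot x^{*g}\le\kappa B$, so agent $f$ can afford $\sigma z^*$ with $\sigma=\beta_f/\kappa$. Let $z$ be the total interdiction just before agent $f$'s first move. None of it belongs to $f$, so the payoff after the move is at least
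\[
D(z+\sigma z^*)\ge D\big((1-\sigma)z+\sigma z^*\big)\ge(1-\sigma)D(z)+\sigma D^*.
\]
Thus the move multiplies the gap $D^*-D(z)$ by at most $1-\sigma$. The initial gap is at most $D^*$, and no move lowers the common payoff.
\end{proof}

This bound uses only the first round. We now show that the later rounds add nothing in the worst case. The idea is to arrange one set of arcs, which we call \emph{tiles}, into disjoint routes in $F+1$ different ways. The planner interdicts the tiles, while each agent prefers slightly cheaper links between tiles. After each move, a larger family of routes becomes shortest, so further progress costs more. Crucially, the old routes remain shortest as well, and they continue to certify the earlier moves.

\begin{lemma}\label{lem:routes}
Let $L_0>L_1>\dots>L_F\ge1$ be integers. There is a finite nonempty set $T$ of tiles and, for each $j=0,\dots,F$, a map $p_j:T\to\{0,\dots,L_j-1\}$ and a partition of $T$ into sequences, called $j$-routes, with the following properties. Call $(\alpha,\alpha')$ a link if $\alpha'$ immediately follows $\alpha$ on some route, and define its gaps by $g_j=p_j(\alpha')-p_j(\alpha)$.
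\begin{enumerate}
\item[(a)] Along each $j$-route, $p_j$ takes the values $0,1,\dots,L_j-1$ in order.
\item[(b)] For $k\ge j$, each $j$-route starts at a tile with $p_k=0$ and ends at a tile with $p_k=L_k-1$.
\item[(c)] Each link satisfies $g_0\ge g_1\ge\dots\ge g_F\ge0$, and it lies on a $j$-route if and only if $g_j=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $L_0$ alone, take a single route. Suppose that we have a system for $L_0,\dots,L_{k-1}$, and write $L=L_{k-1}$ and $K=L_k$. Take $K$ disjoint copies of it, numbered $r=0,\dots,K-1$, with their maps and routes. For a tile $\alpha$ in copy $r$, put
\[
u(\alpha)=Kp_{k-1}(\alpha)+r,\qquad p_k(\alpha)=\lfloor u(\alpha)/L\rfloor .
\]
The $K$ copies of one $(k-1)$-route form a \emph{bundle}, whose tiles are labeled bijectively by $u\in\{0,\dots,KL-1\}$. Within each bundle, for $0\le i\le K-2$ and $0\le q<L$, let the successor of tile $u=iL+q$ be
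\[
(i+1)L+\big((q+K)\bmod L\big)=
\begin{cases}
u+K&\text{if } q+K\ge L,\\
u+K+L&\text{otherwise.}
\end{cases}
\]
This is a bijection from the tiles with $p_k=i$ to those with $p_k=i+1$. It therefore partitions the bundle into $L$ sequences satisfying (a), which we take as the $k$-routes.

In copy $r$ we have $p_k=\psi(p_{k-1})$, where $\psi(i)=\lfloor(Ki+r)/L\rfloor$. Since $r<K<L$, we have $\psi(0)=0$ and $\psi(L-1)=K-1$, and the increments of $\psi$ are 0 or 1. This proves (b).

For (c), first consider a link inherited from a copy. It has $g_j=1$ for some $j<k$, so $g_{k-1}\in\{0,1\}$, and $0\le g_k\le g_{k-1}$ by the properties of $\psi$. If $g_k=1$, then $g_{k-1}=1$, so the link lies on a $(k-1)$-route. It then joins some $u$ to $u+K$ in a bundle, with $q+K\ge L$, and hence lies on a $k$-route. The converse follows from (a).

Every other link lies on a $k$-route and joins some $u$ to $u+K+L$ in a bundle. It has $g_k=1$, and $g_{k-1}\ge2$ because $K+L>2K$. Its ends are copies of two tiles on one $(k-1)$-route of the old system. Its vector $(g_0,\dots,g_{k-1})$ is the sum of the corresponding vectors of the links between those two tiles, and so it is nonincreasing. In particular $g_j\ge2$ for all $j<k$, and (c) holds.
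\end{proof}

\begin{proposition}\label{prop:lower}
Let $\sigma_1,\dots,\sigma_F\in(0,1)$ and $\delta>0$. There are numbers $N,L_0>0$ and an acyclic instance with a common adversary, identical costs and budgets $b^f=\sigma_fN$ such that:
\begin{enumerate}
\item[(a)] some plan $z$ of cost $N$ has $D(z)=L_0$;
\item[(b)] Algorithm 1 has exactly one cold run. Its first round ends at an equilibrium in which all best responses are unique and the payoff is at most $\big(1-\prod_f(1-\sigma_f)+\delta\big)L_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose rationals $\rho_f\in(\sigma_f,1)$ one after another, so close to $\sigma_f$ that the numbers $\gamma_f=\sigma_f/\rho_f$ satisfy $\gamma_1<\dots<\gamma_F<1$ and that $\prod_f(1-\rho_f)\ge\prod_f(1-\sigma_f)-\delta$. Choose a positive integer $L_0$ for which all $L_f=L_0\prod_{h\le f}(1-\rho_h)$ are integers. Apply Lemma~\ref{lem:routes}, and let $N=|T|$.

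The network has nodes $s$ and $t$ and two nodes $\alpha^-,\alpha^+$ for each tile $\alpha$. Its arcs are listed in Table~\ref{tab:tiles}. Every link has $g_0\ge1$, so the lengths are nonnegative and the network is acyclic. We identify each route with the $s$-$t$ path through its tile arcs and link arcs. For fixed $j$, the $j$-routes are arc-disjoint paths.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Arc & Initial length & Reduced length under $z_k$\\\hline
$(s,\alpha^-)$, for each tile & $p_0(\alpha)$ & $p_k(\alpha)$\\
tile arc $(\alpha^-,\alpha^+)$, for each tile & $0$ & $0$\\
$(\alpha^+,t)$, for each tile & $L_0-1-p_0(\alpha)$ & $L_k-1-p_k(\alpha)$\\
link arc $(\alpha^+,\alpha'^-)$, for each link & $g_0-1$ & $\max\{g_k-1,0\}$\\
bypass $(\alpha^+,\alpha'^-)$, for each link & $g_0$ & $g_k$\\\hline
\end{tabular}
\caption{Network data for Proposition~\ref{prop:lower}.}\label{tab:tiles}
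\end{table}

Let $C_f$ be the set of link arcs with $g_{f-1}=1$ and $g_f=0$. The gaps of a link are nonincreasing and include the value 1. Hence these sets are disjoint, and $C_1\cup\dots\cup C_k$ consists of the link arcs with $g_k=0$. Give the arcs of $C_f$ cost $\gamma_f$, and give all remaining arcs cost 1.

All arcs of $C_f$ lie on $(f-1)$-routes. Each of these $N/L_{f-1}$ routes has $L_{f-1}-1$ links, whose gaps $g_f\in\{0,1\}$ sum to $L_f-1$. It thus contains $L_{f-1}-L_f$ arcs of $C_f$. Therefore $|C_f|=\rho_fN$, and adding 1 to every arc of $C_f$ costs exactly $b^f$. Call this strategy $x^f$.

To prove (a), add 1 to every tile arc. Take the potentials $y_s=0$, $y_{\alpha^-}=p_0(\alpha)$, $y_{\alpha^+}=p_0(\alpha)+1$ and $y_t=L_0$. The reduced length of an arc $(u,v)$, meaning its length plus $y_u-y_v$, is 1 on bypasses and 0 elsewhere. The distance is therefore $L_0$.

To prove (b), let $z_k=x^1+\dots+x^k$ for $0\le k\le F$. Take the potentials $y_s=0$, $y_{\alpha^\pm}=p_0(\alpha)-p_k(\alpha)$ and $y_t=L_0-L_k$. The resulting reduced lengths, shown in Table~\ref{tab:tiles}, are nonnegative. By parts (b) and (c) of Lemma~\ref{lem:routes}, they vanish along every $j$-route with $j\le k$. Thus
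\begin{equation}\label{eq:stay}
D(z_k)=L_0-L_k,\quad\text{and every $j$-route with $j\le k$ is a shortest path under $z_k$.}
\end{equation}

Now let $f\le k$, and put weight $\gamma_f$ on every $(f-1)$-route. The link arcs of these routes have $g_{f-1}=1$, so they avoid $C_1,\dots,C_{f-1}$. This flow equals the cost on $C_f$ and is strictly below the cost on all other arcs. By \eqref{eq:stay}, it is a certificate for $f$ at the profile $(x^1,\dots,x^k,0,\dots,0)$.

Let $\xi$ be any best response of $f$ at that profile. By Lemma~\ref{lem:cert}(a), $\xi$ is supported on $C_f$, and it leaves the $(f-1)$-routes shortest and their lengths unchanged. Since they are shortest, the bypasses force $\xi\le1$ on $C_f$. Since their lengths are unchanged, $\xi=x^f$.

Taking $k=f$ shows that agent $f$ must play $x^f$ in the first round, as this strictly raises the payoff. Taking $k=F$ shows that the round ends at an equilibrium with unique best responses. Its payoff is $L_0-L_F=\big(1-\prod_f(1-\rho_f)\big)L_0$.
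\end{proof}

Proposition~\ref{prop:upper} with $\kappa=1$ and Proposition~\ref{prop:lower} with $\sigma_f=\beta_f$, so that $B=N$, give our first main result.

\begin{theorem}\label{thm:gs}
Consider continuous DSPI games with a common adversary, identical costs and given shares $\beta_1,\dots,\beta_F$, where $F\ge2$. In every cold run of Algorithm 1, the loss from the end of the first round onward is at most
\[
\frac{1}{1-\prod_{f}(1-\beta_f)}<\frac{e}{e-1}.
\]
There are acyclic instances with these shares whose unique cold run terminates at an equilibrium with loss arbitrarily close to the left-hand side.
\end{theorem}

The construction also settles the case of agent-specific costs.

\begin{corollary}\label{cor:spread}
Fix $\kappa\ge1$, and consider instances with a common adversary, cost spread at most $\kappa$ and any number of agents. The supremum of the loss of the equilibria at which cold runs of Algorithm 1 terminate is $1/(1-e^{-1/\kappa})$.
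\end{corollary}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, apply Proposition~\ref{prop:lower} with $F\ge3$ and $\sigma_f=1/(\kappa(F-1))$ for all $f$. Then divide the costs and the budget of agent $F$ by $\kappa$. No strategy set changes, so neither does the run. The first $F-1$ budgets sum to $N/\kappa$, which lets the planner reach distance $L_0$ at agent $F$'s prices. Now let $\delta\to0$ and $F\to\infty$.
\end{proof}

\subsection{Networks without Efficiency Loss}

A two-terminal network is \emph{series-parallel} if it is built from single arcs by series and parallel compositions. The \emph{Wheatstone network} has the arcs $(s,u)$, $(u,v)$, $(v,t)$, $(s,v)$ and $(u,t)$. An acyclic network in which every arc lies on an $s$-$t$ path is series-parallel if and only if it contains no subdivision of the Wheatstone network \cite{Duffin,VTL}. Series-parallel networks are known to be those on which a greedy algorithm finds minimum cost flows \cite{BBT}. They play the same role here.

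\begin{theorem}\label{thm:sp}
Let $G$ be acyclic, with every arc on an $s$-$t$ path. Consider continuous DSPI games on $G$ with the common pair $(s,t)$ and identical costs.
\begin{enumerate}
\item[(a)] If $G$ is series-parallel, then for all lengths, costs and budgets, every cold run of Algorithm 1 reaches a centralized optimum in one round.
\item[(b)] Otherwise, there is an instance on $G$ with two agents and equal budgets in which some cold run of Algorithm 1 terminates at an equilibrium with loss $4/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\ell\in\Real$, let $Q(\ell)=\min\{c\cdot z: z\ge0,\ D(z)\ge\ell\}$, and call a minimizer an \emph{$\ell$-plan}. The function $Q$ is finite and convex. We claim that for every $\ell$-plan $z$ and every $\ell'\ge\ell$, there is an $\ell'$-plan $z'\ge z$.

The claim is clear for one arc. It passes to parallel compositions, whose $\ell$-plans are the pairs of $\ell$-plans of the two parts. In a series composition, $Q(\ell)$ is the minimum of $Q_1(\ell_1)+Q_2(\ell_2)$ over the splits $\ell_1+\ell_2=\ell$. Its $\ell$-plans are the pairs consisting of an $\ell_1$-plan and an $\ell_2$-plan for an optimal split. Let $(\ell_1,\ell_2)$ be such a split for $z$, and let $(m_1,m_2)$ be an optimal split of $\ell'$. Suppose that $\eta=\ell_1-m_1>0$. Then $m_2-\eta\ge\ell_2$. The optimality of $(\ell_1,\ell_2)$ and the convexity of $Q_2$ give
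\[
Q_1(\ell_1)-Q_1(m_1)\le Q_2(\ell_2+\eta)-Q_2(\ell_2)\le Q_2(m_2)-Q_2(m_2-\eta),
\]
so $(\ell_1,m_2-\eta)$ is also an optimal split of $\ell'$. The case $m_2<\ell_2$ is symmetric. We may thus assume that $m_1\ge\ell_1$ and $m_2\ge\ell_2$, and the claim follows by induction.

Let $\Theta(b)$ be the largest distance obtainable with budget $b$. It is strictly increasing, since extra money can be spread over all arcs. Hence the optimal plans for budget $b$ are exactly the $\Theta(b)$-plans, and they cost $b$. Suppose that the total interdiction $z$ before agent $f$'s first move is optimal for the budget $b=b^1+\dots+b^{f-1}$, as it is for $f=1$. By the claim, some $z'\ge z$ is optimal for $b+b^f$, and agent $f$ can afford $z'-z$. Every best response therefore yields a plan that is optimal for $b+b^f$. Induction on $f$ completes the proof.

(b) In the Wheatstone network, let all costs and both budgets be 1. Give $(s,v)$ and $(u,t)$ length 1, and the other arcs length 0. Let agent 1 add 1 to $(u,v)$, and then let agent 2 add $1/2$ to both $(s,u)$ and $(s,v)$. All three paths have length 1 after the first move and $3/2$ after the second. Unit weight on the path through $(u,v)$ is a certificate for agent 1 at both times. Unit weights on the other two paths certify agent 2. The planner obtains distance 2 by adding 1 to $(s,u)$ and $(v,t)$.

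In $G$, take a subdivision of this network, together with a path from $s$ to its source and a path from its sink to $t$. By acyclicity, these three pieces meet only at their terminals. On each of the five subdivided arcs, let one arc play the role of the original. Give the other arcs of the three pieces length 0 and cost 2, and give all remaining arcs of $G$ length 2 and cost 2. The same certificates and the same centralized plan apply. The loss is thus at least $4/3$, and it is at most $4/3$ by Theorem~\ref{thm:gs}.
\end{proof}

The network in Proposition~\ref{prop:poa} is series-parallel. With equal budgets, it has price of anarchy $F$, although every cold run of Algorithm 1 on it is optimal.

\subsection{The Regularized Gauss-Seidel Algorithm}

Algorithm 2 is invariant under the following change of scale. If the initial lengths and budgets are multiplied by $\omega>0$ and $\tau$ is divided by $\omega$, then every iterate is multiplied by $\omega$. Its worst-case loss therefore does not depend on $\tau$. We show that this loss is as large as Proposition~\ref{prop:poa} permits.

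\begin{theorem}\label{thm:reg}
For every $F\ge2$, $\tau>0$ and $\delta>0$, there is an acyclic continuous DSPI game with $F$ agents, a common adversary and identical costs in which the cold run of Algorithm 2 terminates at an equilibrium with loss greater than $F-\delta$.
\end{theorem}

The proof, given in Appendix~\ref{app}, uses a grid with $n$ rows and $F$ columns. The rows are entered and left through \emph{gates}, each consisting of many cheap parallel arcs. A gate costs almost nothing to lengthen, but the proximal term lets it grow only slowly. While the gates are short, the rows are the shortest paths, and agent $f$ spends nearly all its budget on the cells of column $f$. Once the gates are long, the adversary can equally well travel down any column. At that point the agents should all move their money to a bottleneck in front of the columns. No agent gains by doing so alone, because each is the only one guarding its column.

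The instance in Theorem~\ref{thm:reg} depends on $\tau$. On a fixed instance, the proof of Proposition~\ref{prop:upper} applies to Algorithm 2 with an additive error of at most $\tau\norm{z^*}_2^2$, so a sufficiently small $\tau$ does little harm. The following remedy requires no tuning.

\begin{corollary}
Suppose that the adversary is common. From a cold start, perform one round of Algorithm 1, and then continue with Algorithm 2 for any $\tau>0$. Every cluster point of the end-of-round profiles is an equilibrium whose payoff satisfies the bound of Proposition~\ref{prop:upper}.
\end{corollary}

\begin{proof}
Each regularized move raises the common payoff by at least $\tau$ times the squared length of the step. Hence the bound persists, and the step lengths tend to zero because the payoff is bounded. The rest is the usual argument (cf.~\cite{FPS,S15}). The solution of \eqref{eq:reg} is the unique maximizer of a continuous function over a fixed compact set, so it depends continuously on the current profile. At a cluster point, each strategy is therefore its own regularized response. If some agent had a strictly better strategy, then by concavity a step of size $\eta$ toward it would gain an amount of order $\eta$ at a penalty of order $\eta^2$, a contradiction.
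\end{proof}

\subsection{Two Adversaries}

With different adversaries, one agent's move can lower another's payoff, so the gains of the first round need not persist. Two adversaries suffice to bring the loss within a constant factor of the bound in Proposition~\ref{prop:poa}. Unlike the lower bounds in Theorems~\ref{thm:gs} and~\ref{thm:reg}, this example relies on the choice among tied best responses.

\begin{proposition}\label{prop:two}
For every $n\ge1$, there is an acyclic instance with $F=3n$ agents, two source-target pairs, unit budgets, unit costs and zero initial lengths in which some cold run of Algorithm 1 terminates at an equilibrium with loss at least $F/3$.
\end{proposition}

\begin{proof}
Take node-disjoint arcs $a_0,\dots,a_n$ and $m_1,\dots,m_{2n}$. Let $s$ be the tail of $a_0$, and add nodes $t$, $s'$ and $t'$. Each arrow below is a further arc, which leaves a named arc at its head and enters a named arc at its tail:
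\begin{gather*}
a_0\to a_1\to\dots\to a_n\to t,\qquad a_0\to m_1\to\dots\to m_n,\qquad m_{n+1}\to\dots\to m_{2n}\to t,\\
m_n\to a_i\to m_{n+1}\quad(1\le i\le n),\qquad s'\to m\to t'\quad(m\in\{a_1,m_1,\dots,m_{2n}\}).
\end{gather*}
Call the first of these paths the \emph{chain}. Let $P_m$ be the path $s'\to m\to t'$, and let $\hat m$ be its last arc. Every $s'$-$t'$ path ends with some pair $m,\hat m$. The arcs leaving $s'$ will not be interdicted, so one of the paths $P_m$ is always shortest. The first $2n$ agents have the pair $(s',t')$, and the others have the pair $(s,t)$.

In round 1, each of the first $2n$ agents adds $1/(2n+1)$ to each of $\hat a_1,m_1,\dots,m_{2n}$. Unit weights on all the paths $P_m$ certify these moves. Then agent $2n+i$ adds 1 to $a_i$, for $i=1,\dots,n$. Every $s$-$t$ path other than the chain contains at least $n$ of the arcs $m_j$, of total length greater than $n-1$, and at least one of $a_1,\dots,a_n$. The chain is therefore shortest after each of these moves, and unit weight on it certifies them.

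In round 2, each of the first $2n$ agents switches to adding $1/(2n)$ to each of $\hat m_1,\dots,\hat m_{2n}$. Each switch strictly raises the common length of the paths $P_{m_j}$, which ends at 1, while $P_{a_1}$ has length at least 1 throughout. Unit weights on the paths $P_{m_j}$ certify these strategies, both when they are chosen and at the end.

The arcs $m_j$ now have length zero. The path through $a_0,m_1,\dots,m_n,a_i,m_{n+1},\dots,m_{2n}$ has length 1 and is a shortest $s$-$t$ path, so unit weight on it certifies agent $2n+i$. We have reached an equilibrium with total payoff $3n$. By spending everything on $a_0$, the planner obtains a total payoff of $3n^2$.
\end{proof}

\section{Conclusions and Future Work}

For continuous DSPI games with a common adversary and identical costs, the worst-case cost of decentralization depends on how an equilibrium is reached. Best responses from a cold start lose a factor of less than $e/(e-1)$, and this constant cannot be improved. With a fixed proximal term, the same procedure can lose a factor arbitrarily close to the number of agents.

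The networks of Proposition~\ref{prop:lower} have $L_0L_1\cdots L_F$ tiles. It would be useful to know how large a network must be to approach the bound, and whether a better constant holds for planar or undirected networks. In addition, two thirds of the agents in Proposition~\ref{prop:two} face the second adversary. We do not know whether the loss stays bounded when budgets are equal and only one agent does.

\appendix

\section{Proof of Theorem~\ref{thm:reg}}\label{app}

By scale invariance, we may choose $\tau$ together with the instance. Fix $F\ge2$ and an integer $n\ge4$.

\paragraph{Constants.} Put $M=n^2$, $\tau=1/(2M)$, $\epsilon=n^{-2}$ and $\gamma_f=(1-1/n)^{-f}$ for $f=1,\dots,F+1$. For each agent $f$, define
\[
\nu_f=\frac1{n\gamma_{f+1}},\qquad w_f=1-\epsilon\nu_f,\qquad
\nu'_f=\frac{\epsilon}{2\epsilon^2+nM\gamma_f^2},\qquad
\Delta_f=\frac12-\epsilon\nu'_f,\qquad \eta_f=M\gamma_f\nu'_f .
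\]
Then $0<w_f<1$ and $1/4\le\Delta_f\le1/2$. Moreover,
\begin{equation}\label{eq:balance}
2\epsilon\Delta_f=n\gamma_f\eta_f,
\end{equation}
so that $\eta_f\le n^{-3}$. Next, define
\[
\ell=F+\sum_f w_f,\qquad R=\Big\lceil\frac{n+F}{\sum_f\Delta_f}\Big\rceil,\qquad
W=\sum_f w_f+R\sum_f\Delta_f,\qquad \ell_f=W-n(1-R\eta_f).
\]
We have $R\le2n+4$, and $(2n+4)(n+1)\le n^3$ because $n\ge4$. It follows that
\begin{equation}\label{eq:bounds}
\ell\le2F,\qquad \ell+n\le W\le\ell+n+F,\qquad 1-R\eta_f\ge\frac n{n+1},\qquad \ell_f\ge W-n\ge\ell .
\end{equation}
Finally, let $\Gamma$ be at least $\gamma_F$ and at least all the numbers $1/\nu_f$ and $1/\nu'_f$.

\paragraph{The instance.} The nodes are $s,s^+,t^-,t,r$, and $u_{if},v_{if}$ for each row $i=1,\dots,n$ and column $f=1,\dots,F$. The arcs are listed in Table~\ref{tab:grid}, with indices ranging over all values for which both ends exist. The network is acyclic. Agent $f$ has budget $b^f=n\gamma_f+2\epsilon w_f$.

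\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Name & Arcs & Initial length & Cost\\\hline
gates & $M$ copies each of $(s,s^+)$ and $(t^-,t)$ & $0$ & $\epsilon/M$\\
cells & $(u_{if},v_{if})$ & $0$ & $\gamma_f$\\
bottleneck & $(s,r)$ & $0$ & $\gamma_F$\\
bypasses & $(u_{if},v_{if})$ & $1$ & $\Gamma$\\
row arcs & $(s^+,u_{i1})$, $(v_{if},u_{i,f+1})$, $(v_{iF},t^-)$ & $0$ & $\Gamma$\\
column arcs & $(v_{if},u_{i+1,f})$ & $0$ & $\Gamma$\\
column entrances & $(r,u_{1f})$ & $\ell_f$ & $\Gamma$\\
column exits & $(v_{nf},t)$ & $\ell$ & $\Gamma$\\
direct arcs & $(s^+,t)$, $(s,t^-)$ & $\ell$ & $\Gamma$\\\hline
\end{tabular}
\caption{Network data for Theorem~\ref{thm:reg}.}\label{tab:grid}
\end{table}

In every profile below, all gate arcs have a common length $w$, all cells of column $f$ have a common length $h_f\in[0,1]$, and no other arc is interdicted. The $s$-$t$ paths are then of three kinds.
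\begin{enumerate}
\item[(i)] A path with two gate arcs crosses every column. Its length is at least $2w+\sum_f h_f$, and each of the $n$ rows attains this.
\item[(ii)] A path with one gate arc contains a direct arc, a column entrance or a column exit. Its length is at least $w+\ell$. This is attained by the $2M$ \emph{direct paths}, each consisting of a gate arc and a direct arc.
\item[(iii)] A path with no gate arc uses the bottleneck, the entrance of some column $f$, and a column exit. If it stays in column $f$, its length is at least $\ell_f+nh_f+\ell$, which is attained by the path down the cells of that column. Otherwise it uses at least $n+1$ cells or bypasses, and its length is at least $\ell_f+(n+1)\min_g h_g+\ell$.
\end{enumerate}
We verify each move by Lemma~\ref{lem:cert}(b), with $1/(2\tau)=M$ and $\nu\in\{\nu_f,\nu'_f\}$. On arcs of cost $\Gamma$ we have $\lambda_a\le1\le\nu\Gamma$, so \eqref{eq:prox} leaves these arcs uninterdicted.

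\paragraph{The first round.} We claim that agent $f$ adds 1 to every cell of column $f$ and $w_f$ to every gate arc. This costs exactly $b^f$. After the move we have $w+\sum_g h_g\le\ell$, so
\[
2w+\sum_g h_g\le w+\ell\le2\ell,
\]
and the rows are shortest paths. Send flow $1/n$ along each row, spread evenly over the gate arcs. Route it through the bypasses in the columns $g<f$, where $h_g=1$, and through the cells in the other columns. With $\nu=\nu_f$, the quantity $M(\lambda_a-\nu c_a)$ equals $w_f$ on the gate arcs. On the cells of a column $g\ge f$, it equals $n(1-\gamma_g/\gamma_{f+1})$, which is 1 for $g=f$ and nonpositive for $g>f$. It is negative on the other cells and on the bottleneck. Thus \eqref{eq:prox} holds, and the claim follows.

\paragraph{The next $R$ rounds.} We claim that in each of these rounds, agent $f$ adds a further $\Delta_f$ to every gate arc and withdraws $\eta_f$ from every cell of column $f$. By \eqref{eq:balance}, its spending remains $b^f$. Throughout these moves, $w\le W$ and $h_g\ge1-R\eta_g\ge n/(n+1)$ for all $g$. By \eqref{eq:bounds} and the definition of $\ell_g$, every path of kind (iii) has length at least $W+\ell$. The quantity $w+\sum_g h_g$ equals $\ell$ at the end of the first round, and it grows by $\Delta_f-\eta_f>0$ with each move of $f$. Every path of kind (i) therefore has length at least $w+\ell$.

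Hence the direct paths are shortest after each move. Put weight $1/(2M)$ on each of them, and take $\nu=\nu'_f$. Then $M(\lambda_a-\nu c_a)$ equals $\Delta_f$ on the gate arcs and $-\eta_f$ on the cells of column $f$. It is negative on the other cells and on the bottleneck, where $f$ holds nothing. Again \eqref{eq:prox} holds, and the claim follows.

\paragraph{Termination.} After these rounds, $w=W$ and $h_f=1-R\eta_f$ for all $f$. The path down each column now has length exactly $W+\ell$, so it is shortest, as are the direct paths. Put weight $\gamma_f$ on the path down column $f$ and weight $\epsilon/M$ on every direct path. This flow equals the cost on the gate arcs and on the cells of column $f$, and it exceeds the cost nowhere. It is a certificate for $f$, so the profile is an equilibrium. A best response is its own regularized response, so the run terminates there.

\paragraph{The loss.} By \eqref{eq:bounds}, the final payoff is $W+\ell\le n+5F$. Every $s$-$t$ path uses the bottleneck or a gate arc, and adding 1 to all these arcs costs $\gamma_F+2\epsilon$. Since $B\ge nF$, the loss is at least
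\[
\frac{nF}{\big((1-1/n)^{-F}+2n^{-2}\big)(n+5F)},
\]
which tends to $F$ as $n\to\infty$. \hfill$\Box$

\end{document}
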